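\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\bf AN ELEMENTARY DERIVATION OF THE DENSITY-DENSITY\\
CORRELATION FOR CIRCULAR DYSON BROWNIAN MOTION\\
WITH POISSON INITIAL CONDITIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
Let $N$ particles start from independent uniform positions on a circle and
perform Dyson's Brownian motion. Forrester and Nagao expressed the correlation
between $n$ initial positions and one position at time $\tau$ as a series of Jack
polynomials. A short proof of their formula is given for all $\beta>0$,
$\tau>0$ and $1\le n\le N$. Averaging over the unspecified particles reduces the
problem to $n$ particles, and the coefficients of the series then obey a one-term
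recurrence. No result of Jack polynomial theory is assumed. For fixed $n$, the
thermodynamic limit is shown to be proportional to the density of $n$ Dyson
particles on the line convolved with a Lorentzian. This gives the limit for $n=2$
explicitly for every $\beta>0$.
\end{quote}

\section{Introduction}

In Dyson's circular model \cite{Dy}, $N$ Brownian particles on a circle of
circumference $L$ repel each other logarithmically at inverse temperature
$\beta>0$. Their probability density evolves by the Fokker-Planck equation
\begin{equation}\label{fp}
\frac{\partial p}{\partial\tau}=\sum_{j=1}^N\frac{\partial}{\partial x_j}
\Big(\frac{\partial W}{\partial x_j}+\frac1\beta\frac{\partial}{\partial x_j}\Big)p,
\qquad
W=-\sum_{i<j}\log|z_i-z_j|,\qquad z_j:=e^{2\pi\ii x_j/L}.
\end{equation}
For $\beta=1,2,4$ the $z_j$ are the eigenvalues of a diffusing unitary matrix.
The Poisson initial condition $p=L^{-N}$ then models the passage of a quantum
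spectrum from integrable to chaotic statistics. Studies of this transition
include \cite{Pa,Gu,KS}.

For this initial condition Forrester and Nagao \cite{FN} calculated the
correlation $\rho^T_{(n,1)}$ between $n$ positions at time $0$ and one position
at time $\tau$. Their main result is the series (\ref{main}) below. From it they
obtained the thermodynamic limit for $n=1$, and for $n=2$ when $\beta=2$,
$\beta=4$ or $0<\beta<2$. They expand the Green function in the eigenstates of the
Calogero-Sutherland model. This requires the completeness and the norms of those
states, and the matrix elements of the density. It also requires a selection rule,
available for rational $\beta$, to discard the states with quantum numbers of both
signs. The other values of $\beta$ are reached by continuity.

Behind the matrix elements lies the expansion of a power sum in Jack polynomials
\cite{HSS}, which is a consequence of the generalized binomial theorem. To quote
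that expansion would only move the work elsewhere. It is usually derived from the
Cauchy identity, the value of a Jack polynomial at $(1,\dots,1)$ and a norm
formula. These in turn come from Pieri rules \cite{St,Ma} or from the theory of
non-symmetric Jack polynomials \cite{BF,Fo}.

The proof given here needs none of these results, and uses no inner product. It
has two steps. First, each positive Fourier mode of the mean density is a
polynomial in the initial $z_j$, so to average over a particle is to set its
variable to zero. This leaves the same problem for $n$ particles, and already
settles the case $n=1$. Second, one recurrence, (\ref{rec}), shows that a single
operator removes the first column from a Jack polynomial and raises $u$ by one in
$\prod_j(1-z_j)^{-u}$. The coefficients are then read off column by column.

Several ingredients are known, and are reproved here in a few lines each. The
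triangularity of the generator is due to Sutherland \cite{Su}, and applying the
generator to power sums is a standard device (see e.g.\ \cite{We}). The operators
$T_j$ are Dunkl's \cite{Du}, the proof that they commute follows \cite{EM}, and
(\ref{HP}) is due to Heckman and Polychronakos \cite{He,Po}. The constant in
(\ref{lower}) is an eigenvalue of Sekiguchi's operator \cite{Se}. The Cayley-type
identity (\ref{cayley}) is a special case of \cite[Theorem 3.3]{BR}, and induction
on columns is used in \cite{St}. What is offered here is the reduction to $n$
particles and the direct route from these facts to the correlation.

Section 2 contains the proof of the main formula, apart from a routine convergence
estimate given in the Appendix. Sections 3 and 4 are applications of the first
step alone. In Section 3 we take the thermodynamic limit with $n$ fixed, and
evaluate it for $n=2$ and all $\beta>0$. In Section 4 we deduce its asymptotic
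form.

\section{Density-density correlation}

\subsection{Formalism}

The diffusion described by (\ref{fp}) is
\begin{equation}\label{sde}
dX=-\nabla W(X)\,d\tau+\sqrt{2/\beta}\,dB,
\end{equation}
where $B$ is a standard Brownian motion. Its existence is the only thing we
quote in this section. By C\'epa and L\'epingle \cite{CL2}, for every $\beta>0$ and
every starting point in the region $x_1\le\dots\le x_N\le x_1+L$, equation
(\ref{sde}) has a unique strong solution in that region. The drift is integrable
along its paths, and the collision times have Lebesgue measure zero. All our
observables are symmetric, so the labelling of the particles is immaterial.

Start $n$ particles at $x^{(0)}=(x_1^{(0)},\dots,x_n^{(0)})$, and the other $N-n$
at independent uniform positions. Let $\bar\rho(x;\tau)$ be the mean density of all
$N$ particles at time $\tau$. Without the conditioning the mean density is
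$\rho:=N/L$, by rotation invariance. The correlation of \cite{FN} is therefore
\begin{equation}\label{def}
\rho^T_{(n,1)}(x^{(0)};x;\tau)=\rho_{(n)}\big(\bar\rho(x;\tau)-\rho\big),
\qquad \rho_{(n)}:=\frac{N(N-1)\cdots(N-n+1)}{L^n}.
\end{equation}

Put $\theta:=\beta/2$, $t:=(2\pi/L)^2\tau/\beta$ and
$\partial_j:=\partial/\partial z_j$. We have
$\partial/\partial x_j=(2\pi\ii/L)z_j\partial_j$ and
$\cot(\pi(x_i-x_j)/L)=\ii(z_i+z_j)/(z_i-z_j)$. Hence in the time $t$ the
generator of (\ref{sde}) is $-D_N$, where
\begin{equation}\label{D}
D_N:=\sum_{j=1}^N(z_j\partial_j)^2
+\theta\sum_{i<j}\frac{z_i+z_j}{z_i-z_j}(z_i\partial_i-z_j\partial_j).
\end{equation}
Let $f$ be a symmetric polynomial, homogeneous of degree $k$. Then
$(z_i\partial_i-z_j\partial_j)f$ is antisymmetric in $z_i,z_j$, and so is
divisible by $z_i-z_j$. Thus $D_N$ acts on the finite-dimensional space of such
$f$. It\^o's formula gives the linear system $\frac{d}{dt}\E f=-\E D_Nf$ on this
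space, with solution
\begin{equation}\label{back}
\E f\big(z(\tau)\big)=\big(e^{-tD_N}f\big)\big(z(0)\big).
\end{equation}

The right-hand side is a polynomial in the initial variables, and the average of a
polynomial over $|z_N|=1$ is its value at $z_N=0$. By inspection of (\ref{D}),
\begin{equation}\label{restrict}
(D_Nf)\big|_{z_N=0}=(D_{N-1}+\theta k)\big(f|_{z_N=0}\big).
\end{equation}
Take $f$ to be the power sum $p_k:=\sum_jz_j^k$ with $k\ge1$, and apply
(\ref{restrict}) $N-n$ times. This gives
\[
\int_0^Le^{2\pi\ii kx/L}\bar\rho(x;\tau)\,dx
=e^{-t\theta(N-n)k}\big(e^{-tD_n}p_k\big)(z^{(0)}),
\qquad z^{(0)}:=(z_1^{(0)},\dots,z_n^{(0)}).
\]
The negative modes follow by complex conjugation, denoted by $*$, and the zero
mode is $N$. Hence
\begin{equation}\label{red}
\rho^T_{(n,1)}(x^{(0)};x;\tau)=\frac{2\rho_{(n)}}{L}\,\mathrm{Re}\sum_{k\ge1}
e^{2\pi\ii kx/L}\,e^{-t\theta(N-n)k}\,\big(e^{-tD_n}p_k\big)(z^{(0)})^* .
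\end{equation}
In the first instance this is the Fourier series of a measure. The Appendix shows
that it converges absolutely for $\tau>0$, so the measure has a continuous density
and (\ref{red}) holds pointwise.

\subsection{Explicit formulas}

It remains to expand $p_k$ in eigenfunctions of $D_n$. We begin by constructing
them.

Write $f=cz^\kappa+\cdots$ if $z^{-\kappa}f$ is a power series in
$z_2/z_1,\dots,z_n/z_{n-1}$ with constant term $c$, which may be zero. For
non-increasing vectors in $\mathbb Z^n$, write $\mu<\kappa$ if $\mu\ne\kappa$,
the sums $|\mu|$ and $|\kappa|$ of their entries agree, and all partial sums of
$\kappa-\mu$ are non-negative. When $f$ is a symmetric polynomial,
$f=cz^\kappa+\cdots$ says that $f$ is $cm_\kappa$ plus a combination of the
$m_\mu$ with $\mu<\kappa$. Here $m_\mu$ is the monomial symmetric polynomial of
the partition $\mu$.

For $i<j$ we have $(z_i+z_j)/(z_i-z_j)=1+\cdots$. Therefore
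\begin{equation}\label{eps}
D_nm_\kappa=\varepsilon_\kappa z^\kappa+\cdots,\qquad
\varepsilon_\kappa:=\sum_{j=1}^n\big(\kappa_j^2+\theta(n+1-2j)\kappa_j\big).
\end{equation}
Moreover,
\begin{equation}\label{gap}
\varepsilon_\kappa-\varepsilon_\mu
=\sum_{j=1}^n(\kappa_j-\mu_j)\big(\kappa_j+\mu_j+\theta(n+1-2j)\big)\ge2\theta
\qquad(\mu<\kappa).
\end{equation}
The inequality follows on summing by parts, since the second factor falls by at
least $2\theta$ at each step. So for each partition $\kappa$ there is a unique
symmetric polynomial $P_\kappa=z^\kappa+\cdots$ with
$D_nP_\kappa=\varepsilon_\kappa P_\kappa$. This is the definition of the Jack
polynomial $P^{(2/\beta)}_\kappa$, and by triangularity the $P_\kappa$ form a basis
of the symmetric polynomials. Put $P_\kappa:=0$ if $\kappa_n<0$. Then for any
non-increasing $\kappa$ and any symmetric polynomial $f$, (\ref{gap}) shows that
\begin{equation}\label{uniq}
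f=cz^\kappa+\cdots\quad\mbox{and}\quad D_nf=\varepsilon_\kappa f
\qquad\Longrightarrow\qquad f=cP_\kappa .
\end{equation}

If $\kappa_n=0$, setting $z_n=0$ turns $P_\kappa$ into the same Jack polynomial in
$n-1$ variables, by (\ref{restrict}) and (\ref{uniq}). If $\kappa_n>0$ it gives
zero, because $\mu<\kappa$ implies $\mu_n\ge\kappa_n$. Consequently the
coefficients in the formal expansion
\begin{equation}\label{F}
F_u:=\prod_{j=1}^n(1-z_j)^{-u}=\exp\Big(u\sum_{k\ge1}\frac{p_k}{k}\Big)
=\sum_\kappa C_\kappa(u)P_\kappa
\end{equation}
do not depend on $n$, provided $n$ is at least the number $\ell(\kappa)$ of
non-zero parts. We shall calculate $C_\kappa(u)$ and take the term linear in $u$.

Let $s_{ij}$ exchange $z_i$ and $z_j$, and define
\[
T_i:=\partial_i+\theta\sum_{j\ne i}\frac{1}{z_i-z_j}(1-s_{ij}),
\qquad \Omega:=T_1T_2\cdots T_n .
\]
These operators preserve polynomials. For distinct $i,j,l$ the definition gives
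\[
s_{ij}T_i=T_js_{ij},\quad [T_l,s_{ij}]=0,\quad
[T_i,z_j]=-\theta s_{ij},\quad [T_i,z_i]=1+\theta\sum_{j\ne i}s_{ij}.
\]
We need three consequences.

(i) The $T_i$ commute. Indeed
$[[T_i,T_j],z_l]=[T_i,[T_j,z_l]]-[T_j,[T_i,z_l]]$. Both terms vanish if
$l\ne i,j$, and for $l\in\{i,j\}$ the right-hand side is
$\mp\theta[T_i+T_j,s_{ij}]=0$. So $[T_i,T_j]$ commutes with every $z_l$. It
annihilates $1$, and hence is zero. In particular $\Omega$ preserves symmetry.

(ii) We have $z_iT_i\,\Omega=\Omega\,(z_iT_i-1)$. To see this put
$\Omega_i:=\prod_{j\ne i}T_j$. Then
\[
[\Omega,z_i]=\Omega_i[T_i,z_i]+[\Omega_i,z_i]T_i
=\Omega_i\Big(1+\theta\sum_{j\ne i}s_{ij}\Big)
-\theta\sum_{j\ne i}\Big(\prod_{l\ne i,j}T_l\Big)s_{ij}T_i=\Omega_i .
\]
Now multiply on the right by $T_i$.

(iii) For symmetric $f$ we have $z_iT_if=z_i\partial_if$, and so
\begin{equation}\label{HP}
\sum_i(z_iT_i)^2f=\sum_i(z_i\partial_i)^2f
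+\theta\sum_{i\ne j}\frac{z_i}{z_i-z_j}(z_i\partial_i-z_j\partial_j)f=D_nf .
\end{equation}

Together these show that $\Omega P_\kappa$ is symmetric and that
\begin{equation}\label{eig}
D_n\Omega P_\kappa=\Omega\sum_i(z_iT_i-1)^2P_\kappa
=(\varepsilon_\kappa-2|\kappa|+n)\,\Omega P_\kappa
=\varepsilon_{\kappa-1}\,\Omega P_\kappa ,
\end{equation}
where $\kappa-1:=(\kappa_1-1,\dots,\kappa_n-1)$.

We now apply $\Omega$ one factor at a time. For symmetric $f$ and
$I\subset\{1,\dots,n\}$ put $f_I:=(\prod_{j\in I}T_j)f$. A permutation of the
variables acts on $f_I$ by acting on the set $I$. Hence for $i\notin I$,
\begin{equation}\label{rec}
f_{I\cup\{i\}}=\partial_if_I
+\theta\sum_{j\in I}\frac{f_I-f_{(I\setminus\{j\})\cup\{i\}}}{z_i-z_j}.
\end{equation}

First take $f=P_\kappa$. We claim that
$f_I=c_I\,z^\kappa\prod_{j\in I}z_j^{-1}+\cdots$ for some constants $c_I$. Use
induction on the size of the set, adjoining its smallest element $i$ last. Then
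in (\ref{rec}) we have $1/(z_i-z_j)=z_i^{-1}+\cdots$. The terms
$f_{(I\setminus\{j\})\cup\{i\}}$ carry an extra factor $z_j/z_i$ relative to $f_I$,
so they do not affect the leading coefficient. This proves the claim, with
$c_{I\cup\{i\}}=(\kappa_i+\theta|I|)c_I$. By (\ref{eig}) and (\ref{uniq}) it
follows that, for every partition $\kappa$,
\begin{equation}\label{lower}
\Omega P_\kappa=\prod_{i=1}^n\big(\kappa_i+\theta(n-i)\big)\,P_{\kappa-1}.
\end{equation}

Next take $f=F_u$, and put $y_j:=1/(1-z_j)$. Then $\partial_iF_u=uy_iF_u$ and
$(y_j-y_i)/(z_i-z_j)=-y_iy_j$. Induction in (\ref{rec}) gives
$f_I=u(u-\theta)\cdots(u-(|I|-1)\theta)\,F_u\prod_{j\in I}y_j$, and so
\begin{equation}\label{cayley}
\Omega F_u=\prod_{i=1}^n\big(u-\theta(i-1)\big)\,F_{u+1}.
\end{equation}

Given $\kappa\ne0$, we may calculate $C_\kappa(u)$ in $\ell=\ell(\kappa)$
variables. Apply $\Omega$ to (\ref{F}) and compare the coefficients of
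$P_{\kappa-1}$. By (\ref{lower}) and (\ref{cayley}),
\[
C_\kappa(u)=C_{\kappa-1}(u+1)\prod_{i=1}^{\ell}
\frac{u-\theta(i-1)}{\kappa_i+\theta(\ell-i)},\qquad C_0(u)=1 .
\]
Each use of this recurrence removes one column from the diagram of $\kappa$. With
$\kappa_j'$ the length of column $j$, the result is the binomial theorem
\[
C_\kappa(u)=\prod_{(i,j)\in\kappa}
\frac{u+j-1-\theta(i-1)}{\kappa_i-j+1+\theta(\kappa_j'-i)} .
\]
The square $(1,1)$ supplies a factor $u$. So the terms of (\ref{F}) linear in $u$
give
\begin{equation}\label{a}
p_k=\sum_{|\kappa|=k}a_\kappa P_\kappa,\qquad
a_\kappa:=\frac{|\kappa|\,(\kappa_1-1)!\,
\prod_{i=2}^{\ell(\kappa)}\big(-\theta(i-1)\big)_{\kappa_i}}
{\prod_{(i,j)\in\kappa}\big(\kappa_i-j+1+\theta(\kappa_j'-i)\big)},
\end{equation}
where $(a)_m:=a(a+1)\cdots(a+m-1)$. Substituting (\ref{a}) in (\ref{red}) proves
the formula of Forrester and Nagao.

\medskip\noindent
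{\it For all $\beta>0$, $\tau>0$ and $1\le n\le N$, and all initial positions
$x^{(0)}$, distinct or not,
\begin{equation}\label{main}
\rho^T_{(n,1)}(x^{(0)};x;\tau)=\frac{2\rho_{(n)}}{L}\,\mathrm{Re}
\sum_{\kappa\ne0,\ \ell(\kappa)\le n}a_\kappa\,P_\kappa(z^{(0)})^*\,
e^{2\pi\ii|\kappa|x/L}\,e^{-\tau(E_\kappa-E_0)/\beta},
\end{equation}
where the sum is over partitions and
\[
E_\kappa-E_0:=\Big(\frac{2\pi}{L}\Big)^2
\sum_j\Big(\kappa_j^2+\frac\beta2(N+1-2j)\kappa_j\Big).
\]
The series converges absolutely and uniformly in the positions.}

\medskip\noindent
In the notation of \cite[\S2.2]{FN}, the denominator in (\ref{a}) is
$(\beta/2)^{|\kappa|}d'_\kappa$, and $a_\kappa/L$ is $u_\kappa$.

\subsection{The case $n=1$}

Here Section 2.2 is not needed. Since $D_1z^k=k^2z^k$, equation (\ref{red}) reads
\begin{equation}\label{one}
\rho^T_{(1,1)}(x_1^{(0)};x;\tau)=\frac{2N}{L^2}\sum_{k\ge1}
e^{-(2\pi/L)^2(k^2+\theta(N-1)k)\tau/\beta}\cos\frac{2\pi k(x-x_1^{(0)})}{L}.
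\end{equation}
Put $s=k/N$, and let $N,L\to\infty$ with $\rho$ and $\tau>0$ fixed. The summand
has a Gaussian bound in $s$, so dominated convergence gives the limit
\begin{equation}\label{onelim}
\rho^T_{(1,1)}(x_1^{(0)};x;\tau)=2\rho^2\int_0^\infty
e^{-(2\pi\rho)^2(s^2+\theta s)\tau/\beta}\cos\big(2\pi\rho s(x-x_1^{(0)})\big)\,ds .
\end{equation}
The version of (\ref{one}) printed in \cite[\S2.3]{FN} has $N-1$ for $N$ in the
prefactor and includes $k=0$. These are slips, since their general formula
specializes to (\ref{one}), and they do not affect (\ref{onelim}).

\section{The correlation $\rho^T_{(2,1)}$ in the thermodynamic limit}

For $n\ge2$ the $a_\kappa$ vary in sign, and the resulting cancellations make it
awkward to take the limit in (\ref{main}). We use (\ref{red}) instead. Fix $n$,
$\tau>0$, $\rho$ and $x_1^{(0)}\le\dots\le x_n^{(0)}$. By (\ref{back}),
\[
(e^{-tD_n}p_k)(z^{(0)})=\E\sum_{j=1}^ne^{\ii qX_j(\tau)},\qquad q=2\pi k/L,
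\]
where $X$ now solves (\ref{sde}) with only $n$ particles, started at $x^{(0)}$.

Let $Y$ solve (\ref{sde}) with the same starting point and the same $B$, but with
the potential $W_\infty:=-\sum_{i<j}\log|x_i-x_j|$. The existence statement of
Section 2.1 holds for this equation in the region $x_1\le\dots\le x_n$ \cite{CL1}.
Let $M$ be the maximum of $Y_n-Y_1$ up to time $\tau$. For $L>2M$ we have
$|\nabla W(Y)-\nabla W_\infty(Y)|\le c_nM/L^2$, because $\cot v-1/v=O(v)$ for
$|v|\le\pi/2$. Since $W$ is convex on its ordered region, at almost all times
\[
\frac12\frac{d}{d\tau}|X-Y|^2
=-(X-Y)\cdot\big(\nabla W(X)-\nabla W_\infty(Y)\big)\le\frac{c_nM}{L^2}|X-Y| .
\]
Hence $X(\tau)\to Y(\tau)$ almost surely as $L\to\infty$.

Now (\ref{red}) is a Riemann sum in $q$ with spacing $2\pi/L$, and its summand is
bounded by $ne^{-\pi\tau q(N-n)/L}$. Put $\gamma:=\pi\rho\tau$. By dominated
convergence the thermodynamic limit exists for every $\beta>0$, and is
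\begin{equation}\label{lor}
\begin{split}
\rho^T_{(n,1)}(x^{(0)};x;\tau)
&=\frac{\rho^n}{\pi}\int_0^\infty e^{-\gamma q}\,
\E\sum_{j=1}^n\cos q\big(x-Y_j(\tau)\big)\,dq\\
&=\frac{\rho^n}{\pi}\,\E\sum_{j=1}^n\frac{\gamma}{\gamma^2+(x-Y_j(\tau))^2}.
\end{split}
\end{equation}
Thus the Poisson background acts on the density of the $n$ specified particles as
a convolution with a Lorentzian. In the rest of this section and in Section 4,
$\rho^T_{(n,1)}$ denotes this limit.

Let $n=2$, and put
\[
\xi:=x-\tfrac12(x_1^{(0)}+x_2^{(0)}),\qquad
r:=\tfrac12(x_2^{(0)}-x_1^{(0)}),\qquad \sigma:=\frac{\tau}{2\beta}.
\]
The centre $(Y_1+Y_2)/2$ is a Brownian motion, with variance $2\sigma$ at time
$\tau$. The half-separation $R=(Y_2-Y_1)/2$ is an independent Bessel process with
generator $(2\beta)^{-1}(\partial_R^2+\beta R^{-1}\partial_R)$. So (\ref{lor})
becomes
\begin{equation}\label{two}
\rho^T_{(2,1)}=\frac{2\rho^2}{\pi}\int_0^\infty K(q)\chi(q)\,dq,\qquad
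K(q):=e^{-\gamma q-\sigma q^2}\cos q\xi,\quad \chi(q):=\E\cos qR(\tau).
\end{equation}

To find $\chi$ we use Poisson's integral for the Bessel function,
\[
\phi(y):=\Gamma(\theta+\tfrac12)\Big(\frac2y\Big)^{\theta-1/2}J_{\theta-1/2}(y)
=\frac{2\Gamma(\theta+\frac12)}{\sqrt\pi\,\Gamma(\theta)}
\int_0^1(1-s^2)^{\theta-1}\cos ys\,ds .
\]
Bessel's equation $\phi''+\beta\phi'/y=-\phi$ and It\^o's formula give
$\E\phi(qR(\tau))=e^{-\sigma q^2}\phi(qr)$. Insert the integral on the left, and
put $v=q^2$ and $w=vs^2$. The result is Abel's equation
\[
G(v):=v^{\theta-1/2}\phi(r\sqrt v)e^{-\sigma v}
=\frac{\Gamma(\theta+\frac12)}{\sqrt\pi}\,
\mathcal I^\theta\Big[\frac{\chi(\sqrt w)}{\sqrt w}\Big](v),
\]
where $\mathcal I^ag(v):=\Gamma(a)^{-1}\int_0^v(v-w)^{a-1}g(w)\,dw$ and
$\mathcal I^0g:=g$. The beta integral shows that
$\mathcal I^a\mathcal I^b=\mathcal I^{a+b}$. Hence, with $m:=\lceil\theta\rceil$,
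\begin{equation}\label{chi}
\chi(q)=\frac{\sqrt\pi\,q}{\Gamma(\theta+\frac12)}\,
\frac{d^m}{dv^m}\,\mathcal I^{m-\theta}G(v)\Big|_{v=q^2}.
\end{equation}
Equations (\ref{two}) and (\ref{chi}) evaluate $\rho^T_{(2,1)}$ for all $\beta>0$.
We now recover the three cases treated in \cite[\S3]{FN}, where the integration
variable is $q/(2\pi\rho)$. At $r=0$ the formulas are read by continuity.

\subsection{$\beta=2$}

Here $m=\theta=1$ and $\phi(y)=\sin y/y$, so
\begin{equation}\label{b2}
\rho^T_{(2,1)}=\frac{2\rho^2}{\pi}\int_0^\infty e^{-\gamma q-\tau q^2/2}\cos q\xi\,
\Big(\cos qr-\frac{\tau q}{2}\frac{\sin qr}{r}\Big)dq .
\end{equation}
The function $(\rho^2/\pi)e^{-\gamma q-\tau q^2/2}\cos q\xi\,\sin(qr)/r$ vanishes
at both endpoints. Subtracting the integral of its derivative gives
\[
\rho^T_{(2,1)}=\frac{\rho^2}{\pi}\int_0^\infty e^{-\gamma q-\tau q^2/2}
\Big(\cos q\xi\cos qr+(\xi\sin q\xi+\gamma\cos q\xi)\frac{\sin qr}{r}\Big)dq .
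\]
This is the formula of \cite[\S3.1]{FN}, except that the factor $\cos qr$ is
omitted in print there.

\subsection{$\beta=4$}

Here $m=\theta=2$ and $\phi(y)=3(\sin y-y\cos y)/y^3$, so
\begin{equation}\label{b4}
\rho^T_{(2,1)}=\frac{2\rho^2}{\pi}\int_0^\infty e^{-\gamma q-\tau q^2/4}\cos q\xi\,
\Big(\cos qr-\frac{\tau q}{2}\frac{\sin qr}{r}+\frac{\tau^2q^4}{48}\phi(qr)\Big)dq .
\end{equation}
With $\psi:=q^2\phi(qr)$ and $a:=\gamma-\ii\xi$, the formula of \cite[\S3.2]{FN} is
\[
\frac{\rho^2}{6\pi}\,\mathrm{Re}\int_0^\infty e^{-aq-\tau q^2/4}
\Big((\partial_q+a)^2\psi-\frac\tau2\psi+2(\partial_q+a)\frac{\psi}{q}\Big)dq .
\]
Expand the bracket in powers of $a$. Integration by parts replaces each $a^jg$ by
$(\partial_q-\tau q/2)^jg$, and the bracket becomes
$4((q\psi)'/q)'-2\tau(q\psi)'+\tau^2q^2\psi/4$. Since $(q\psi)'=3q\sin(qr)/r$, the
two formulas agree.

\subsection{General $0<\beta<2$}

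Here $m=1$, so $\chi(q)$ is $\sqrt\pi/(2\Gamma(\theta+\frac12))$ times the
$q$-derivative of
\[
\mathcal I^{1-\theta}G(q^2)=\frac1{\Gamma(1-\theta)}
\int_{-q}^q(q^2-p^2)^{-\theta}|p|^\beta\phi(rp)e^{-\sigma p^2}dp=O(q).
\]
Integrate by parts in (\ref{two}), and put $q=q_1+q_2$, $p=q_1-q_2$ and
$h:=K(q)|p|^\beta\phi(rp)e^{-\sigma p^2}$. This gives
\begin{equation}\label{small}
\rho^T_{(2,1)}=-\frac{2^{-\beta}\rho^2}{\sqrt\pi\,\Gamma(\theta+\frac12)\Gamma(1-\theta)}
\int_0^\infty\!\!\int_0^\infty(q_1q_2)^{-\theta}
(\partial_{q_1}+\partial_{q_2})h\,dq_1dq_2 .
\end{equation}
The derivative acts only on $K$, so the integral converges absolutely. Now use
$\int_0^\infty y^{-\theta}(yg)'\,dy=\theta\int_0^\infty y^{-\theta}g\,dy$ in each
variable. We obtain the form in \cite[\S3.3]{FN},
\[
\rho^T_{(2,1)}=\frac{2^{-\beta}\rho^2}{\sqrt\pi\,\theta^2\,\Gamma(\theta+\frac12)\Gamma(-\theta)}
\int_0^\infty\!\!\int_0^\infty(q_1q_2)^{-\theta}\,
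\partial_{q_1}\partial_{q_2}\big((q_1+q_2)h\big)\,dq_1dq_2 .
\]
This is an ordinary integral for $1<\beta<2$. For $\beta\le1$ the second derivative
of $|p|^\beta$ must be read as a distribution, by replacing $|p|^\beta$ with
$(p^2+\delta^2)^{\theta}$ and letting $\delta\to0$. That limit is (\ref{small}), by
dominated convergence.

\section{Discussion}

\subsection{Asymptotics}

Fix $n$, $\beta>0$, $\rho$ and $x^{(0)}$. Let $x^2+\gamma^2\to\infty$, with $\tau$
bounded away from zero. It\^o's formula gives
\[
d|Y|^2=2\sqrt{2/\beta}\;Y\cdot dB+\big(2n/\beta+n(n-1)\big)d\tau ,
\]
and so $\E|Y(\tau)|^4=O(\tau^2)$. Hence $Y_j/\sqrt{x^2+\gamma^2}\to0$ in
probability, and the ratio $(\gamma^2+x^2)/(\gamma^2+(x-Y_j)^2)$ tends to $1$ in
probability. This ratio is at most $2+2Y_j^2/\gamma^2$, which is bounded in mean
square, so its mean also tends to $1$. By (\ref{lor}),
\begin{equation}\label{asy}
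\rho^T_{(n,1)}(x^{(0)};x;\tau)\sim\frac{n\rho^{n+1}\tau}{x^2+(\pi\rho\tau)^2}.
\end{equation}
In \cite[\S4.1]{FN} this was found for $n=1$, and for $n=2$ with coincident initial
points and $0<\beta\le2$. For $n=2$ and $\beta<2$ the constant was obtained there
by analytic continuation of a Selberg integral. In (\ref{asy}) it counts the
specified particles, which explains why it is independent of $\beta$.

\subsection{Fluctuation formulas}

For $n=1$, (\ref{lor}) is the convolution of a Gaussian with a Lorentzian. Its
Fourier transform in $x-x_1^{(0)}$ is $\rho\,e^{-q^2\tau/\beta-\pi\rho\tau|q|}$,
which is the kernel used in \cite[\S4.2]{FN} for the covariance of time-displaced
linear statistics. The first term in the exponent comes from the free diffusion of
the specified particle, and the second from the term $\theta k$ in
(\ref{restrict}). The Gaussian limit law conjectured there is a separate question,
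which we have not addressed.

\section*{Appendix}

We check the convergence of (\ref{main}), and hence that of (\ref{red}), which is
the same series grouped by degree. Fix $n$ and $\theta$. Let $k=|\kappa|\ge2$, and
write $P_\kappa=\sum_\mu b_\mu m_\mu$ with $b_\kappa=1$. There are at most
$(k+1)^n$ partitions of $k$ into at most $n$ parts.

Expand $(z_i+z_j)/(z_i-z_j)=1+2\sum_{l\ge1}(z_j/z_i)^l$ in (\ref{D}). For $\mu<\nu$
this shows that the coefficient of $m_\mu$ in $D_nm_\nu$ has modulus at most
$2\theta k\,n^2\,n!$. The eigenvalue equation and (\ref{gap}) therefore give
\[
|b_\mu|\le n^2\,n!\,(k+1)^{n+1}\max_{\nu>\mu}|b_\nu|\qquad(\mu<\kappa).
\]
Along a decreasing chain of partitions the integer $\sum_jj\mu_j\le nk$ strictly
increases, so a chain has at most $nk$ steps. Thus $|P_\kappa|\le e^{O(k\log k)}$
when all $|z_j|=1$.

In (\ref{a}) each factor of the denominator is at least $1$, so
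$|a_\kappa|\le k(k+\theta n)^k$. Finally,
$\tau(E_\kappa-E_0)/\beta\ge t\varepsilon_\kappa\ge tk^2/n$. The terms of degree
$k$ in (\ref{main}) thus have total modulus at most $e^{-tk^2/n+O(k\log k)}$, which
is summable for $t>0$.

\begin{thebibliography}{99}
\bibitem{Dy} F.J.~Dyson, J.\ Math.\ Phys.\ {\bf 3} (1962) 1191.
\bibitem{Pa} A.~Pandey, Chaos, Solitons and Fractals {\bf 5} (1995) 1275.
\bibitem{Gu} T.~Guhr, Phys.\ Rev.\ Lett.\ {\bf 76} (1996) 2258.
\bibitem{KS} H.~Kunz and B.~Shapiro, Phys.\ Rev.\ E {\bf 58} (1998) 400.
\bibitem{FN} P.J.~Forrester and T.~Nagao, Correlations for the circular Dyson
Brownian motion model with Poisson initial conditions, Nucl.\ Phys.\ B {\bf 532}
(1998) 733; cond-mat/9805330. Remarks on printed formulas refer to the arXiv text.
\bibitem{HSS} P.J.~Hanlon, R.P.~Stanley and J.R.~Stembridge, Contemp.\ Math.\
{\bf 138} (1992) 151.
\bibitem{St} R.P.~Stanley, Adv.\ Math.\ {\bf 77} (1989) 76.
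\bibitem{Ma} I.G.~Macdonald, {\it Symmetric Functions and Hall Polynomials}, 2nd
ed., Oxford University Press, 1995, Chapter VI.
\bibitem{BF} T.H.~Baker and P.J.~Forrester, Symmetric Jack polynomials from
non-symmetric theory, q-alg/9707001.
\bibitem{Fo} P.J.~Forrester, {\it Log-Gases and Random Matrices}, Princeton
University Press, 2010, Chapters 11--13.
\bibitem{Su} B.~Sutherland, Phys.\ Rev.\ A {\bf 5} (1972) 1372.
\bibitem{We} C.~Webb, Linear statistics of the circular $\beta$-ensemble, Stein's
method, and circular Dyson Brownian motion, Electron.\ J.\ Probab.\ {\bf 21} (2016).
\bibitem{Du} C.F.~Dunkl, Trans.\ Amer.\ Math.\ Soc.\ {\bf 311} (1989) 167.
\bibitem{EM} P.~Etingof and X.~Ma, Lecture notes on Cherednik algebras,
arXiv:1001.0432.
\bibitem{He} G.J.~Heckman, Invent.\ Math.\ {\bf 103} (1991) 341.
\bibitem{Po} A.P.~Polychronakos, Phys.\ Rev.\ Lett.\ {\bf 69} (1992) 703.
\bibitem{Se} J.~Sekiguchi, Publ.\ RIMS Kyoto Univ.\ {\bf 12} Suppl.\ (1977) 455.
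\bibitem{BR} D.~Brennecken and M.~R\"osler, The Dunkl-Laplace transform and
Macdonald's hypergeometric series, arXiv:2202.12164.
\bibitem{CL2} E.~C\'epa and D.~L\'epingle, Brownian particles with electrostatic
repulsion on the circle: Dyson's model for unitary random matrices revisited,
ESAIM Probab.\ Stat.\ {\bf 5} (2001) 203.
\bibitem{CL1} E.~C\'epa and D.~L\'epingle, Diffusing particles with electrostatic
repulsion, Probab.\ Theory Relat.\ Fields {\bf 107} (1997) 429.
\end{thebibliography}

\end{document}
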